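# Sharp Limits of Kaplan–Meier Plug-in Screening via Chatterjee's Correlation for Ultra-high Dimensional Censored Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A convenient way to screen features against a right-censored survival time is to replace each response by the Kaplan–Meier estimate at the observed time. Chen, Peng and Zhou (2026) combine this substitution with the symmetrized Chatterjee correlation $\omega$, and state sure screening for signals $\rho\asymp n^{-\kappa}$ when $\log p=o(n^{1-2\kappa})$. We determine how far any such plug-in rule can go. If the censoring rate may be as large as $r$, sure screening with at most $\sqrt p$ retained features requires, in the worst case,
$$\log p\lesssim n\,\frac{\rho^2}{r}\log\Big(1+\frac r\rho\Big).$$
A tuning-free plug-in rule attains this order when $p\ge n$, the conditional probability of being uncensored is bounded below, the conditional distribution functions are piecewise monotone, and inactive features are independent of the survival time. For fixed $r$ and $0<\kappa<1/2$, the limit is therefore $\log p\asymp n^{1-2\kappa}\log n$, whereas rules that keep the censoring indicators reach $n^{1-\kappa}$. We also show that the statistic of Chen, Peng and Zhou need not converge to $\omega$. For a fixed law with the same positivity condition, its limit lies between the orders $\omega^2$ and $\omega^{2/3}$, and both are attained. Correct ranking is thus guaranteed only when inactive signals are at most of the order of the cube of the active ones.

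## 1. Introduction

Gene expression studies of survival often record far more features than patients. A common first step, going back to Fan and Lv (2008), ranks the features by a marginal measure of dependence and discards most of them. The step succeeds if the active features survive it. Its theory therefore turns on how weak a signal, and how large a dimension $p$, a sample of size $n$ can accommodate.

With a censored response, the marginal measure must be adapted. Gorst-Rasmussen and Scheike (2013) work with counting processes, and Song et al. (2014) weight the uncensored subjects. A simpler route transforms the observed time by the Kaplan–Meier estimator and treats the result as a complete response; see Zhang et al. (2017), Chen et al. (2018) and Hao et al. (2019). Chen, Peng and Zhou (2026), henceforth CPZ, take this route in their procedure XIM-SIS. Their signal is the symmetrized form of the coefficient of Dette et al. (2013) and Chatterjee (2021), estimated by the statistic of Lin and Han (2023).

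For complete data, screening by Chatterjee's coefficient was proposed by Chen (2020). Detection boundaries for the associated tests were studied by Lin and Han (2023), Auddy et al. (2024), Azadkia and Dette (2026) and Cai et al. (2026). Independence tests for censored data were developed by Rindt et al. (2019) and Fernández et al. (2019). To our knowledge, no earlier work determines how much screening power the Kaplan–Meier substitution loses.

In this paper we determine that loss, under the conditions listed in Section 2. First, we prove a lower bound for every rule that sees the responses only through their Kaplan–Meier values. It holds with uniform censoring, independent features and a single monotone effect. Second, we construct a plug-in rule that matches the bound, with the exact dependence on the censoring rate and the exact logarithmic factor. Third, we show that keeping the censoring indicators gives a polynomially better boundary at any fixed censoring rate. The gap is caused by the symmetrization, since it disappears for the one-sided coefficient $\xi(X_k,T)$. Finally, we identify the limit of XIM-SIS under a fixed law. The three theorems of CPZ do not hold as stated for the computable statistic, and we give fixed-law replacements with optimal exponents.

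Section 2 defines the procedures and states the results. Section 3 gives the extremal examples, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodologies and main results

Let $\boldsymbol x=(X_1,\dots,X_p)^\top$ be the features, $T$ the event time, and $C$ a censoring time independent of $(\boldsymbol x,T)$. All these variables have continuous distribution functions, and $C=\infty$ is allowed. We observe $n$ independent copies of $(\boldsymbol x,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1(T\le C)$. Write $S(t)=1-F_T(t)=P(T>t)$ and $G(t)=P(C>t)$. The active set $\mathcal A$ indexes the features on which the conditional law of $T$ given $\boldsymbol x$ depends.

### 2.1 The correlation $\xi$ and plug-in rules

For continuous $V$, the coefficient and the marginal signal are
$$\xi(U,V)=6\int\operatorname{Var}\{P(V>v\mid U)\}\,dF_V(v),\qquad \omega_k=\max\{\xi(X_k,T),\xi(T,X_k)\}.$$
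Let $R_i$ be the rank of $V_i$. Let $j_m(i)$ index the $m$th right neighbour of $U_i$, with $j_m(i)=i$ if there is none. Lin and Han (2023) define
$$\xi_{n,M}(U,V)=-2+\frac{6\sum_{i=1}^n\sum_{m=1}^M\min\{R_i,R_{j_m(i)}\}}{(n+1)\{nM+M(M+1)/4\}}.$$
They prove that $\xi_{n,M}\to\xi$ almost surely for continuous pairs when $M/n\to0$.

Let $\hat S$ be the Kaplan–Meier estimator and put $Z_i=\hat S(Y_i)$. CPZ write $\hat S(T)$. Since $T_i$ is unknown for a censored subject, we read this as $Z_i$. As in their appendix, ties among the $Z_i$ are broken uniformly at random. XIM-SIS keeps the features for which
$$\hat\omega_k=\max\{\xi_{n,M}(X_k,Z),\ \xi_{n,M}(Z,X_k)\}\ge\gamma .$$

We call a selected set $\hat{\mathcal A}$ a **plug-in rule** if it is a function of $(\boldsymbol x_i,Z_i)_{i\le n}$ and independent randomization. It need not be marginal, rank-based or efficiently computable. XIM-SIS is a plug-in rule for every $M$ and $\gamma$.

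### 2.2 The screening boundary

We use the following conditions, with $0<\eta<1$ and $0<r\le1-\eta$.

- **(C1)** $G(T)\ge\eta$ almost surely, and $P(T>C)\le r$.
- **(C2)** $\omega_k\ge\rho$ for every $k\in\mathcal A$.
- **(C3)** $X_k$ is independent of $T$ for every $k\notin\mathcal A$.
- **(C4)** For $k\in\mathcal A$ and all $t,x$, each of the functions $P(T>t\mid X_k=\cdot)$ and $P(X_k\le x\mid T=\cdot)$ has a version that is piecewise monotone with at most $L$ pieces.

Condition (C1) implies the positivity inequality of CPZ, $P(v\le T\le C)>0$, at every $v$ with $S(v)>0$. Conditions (C2) and (C3) give their signal and gap conditions. Condition (C4) is additional. Some regularity is needed for a uniform positive result, because laws with $\xi=1$ can be arbitrarily close to independence (Bücher and Dette, 2024). Each restriction only strengthens the lower bound.

Define
$$\psi_r(a)=\frac{a^2}{r}\log\Big(1+\frac ra\Big)=\int_0^1\frac{a^2}{a+rs}\,ds,\qquad \psi_r(0)=0.\tag{2.1}$$

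**Theorem 2.1 (Lower bound).** *Let $0<\rho\le1/4$ and $1\le d<p$. For every plug-in rule there is a law satisfying (C1)–(C4), with $L=1$, $|\mathcal A|=1$, independent uniform features and $C\sim\mathrm{Unif}(0,1)$, such that*
$$P\big(\mathcal A\subseteq\hat{\mathcal A},\ |\hat{\mathcal A}|\le d\big)\le\frac{36\,n\psi_r(\rho)+2}{\log(p/d)}.$$
*For an arbitrary rule based on $(\boldsymbol x_i,Y_i,\Delta_i)_{i\le n}$, the same holds with numerator $6n\rho+1$.*

The reason is that an event shares its Kaplan–Meier value with every subject censored before the next event. In a tie of $N$ subjects, a plug-in rule cannot tell which one had the event. It keeps only about $1/N$ of the information in that event. Short ties are therefore the most useful, and they produce the logarithm in (2.1). This suggests weighting subject $i$ by $1/N_i$, where $N_i=\#\{j:Z_j=Z_i\}$.

Let $\mathcal H$ be the set of functions that are monotone and of constant sign on some interval, and zero outside it. For $a,b,w\in\mathbb R^n$, define
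$$Q(a,b;w)=\sup_{\varphi\in\mathcal H,\ s\in\mathbb R}\frac{\sum_iw_i\varphi(a_i)\{1(b_i\le s)-n^{-1}\sum_j1(b_j\le s)\}}{\{\sum_iw_i^2\varphi(a_i)^2\}^{1/2}},$$
with $0/0=0$. Isotonic versions of Chatterjee's correlation were considered by Cao and Bickel (2020) and Siburg (2026), and $Q$ is a weighted statistic of that type. Set
$$\hat{\mathcal A}^{\rm KM}=\big\{k:\max\{Q(X_k,Z;1),\,Q(Z,X_k;1),\,Q(Z,X_k;1/N)\}>9\sqrt{\log p}\big\},$$
$$\hat{\mathcal A}^{\Delta}=\big\{k:\max\{Q(X_k,Z;1),\,Q(Z,X_k;\Delta)\}>9\sqrt{\log p}\big\}.$$
Only the first is a plug-in rule. Neither requires knowledge of $\rho,r,\eta$ or $L$.

**Theorem 2.2 (Sure screening at the boundary).** *Assume (C1)–(C4) and $p\ge n\ge3$. There is a constant $K_0=K_0(\eta,L)$ such that the following hold.*

1. *If $n\psi_r(\rho)\ge K_0\log p$, then $P(\hat{\mathcal A}^{\rm KM}=\mathcal A)\ge1-K_0/p$.*
2. *If $n\rho\ge K_0\log p$, then $P(\hat{\mathcal A}^{\Delta}=\mathcal A)\ge1-K_0/p$.*
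3. *Statement 2 also holds for $\hat{\mathcal A}^{\rm KM}$ if (C2) is strengthened to $\xi(X_k,T)\ge\rho$ for $k\in\mathcal A$.*

Taking $d=\sqrt p$ in Theorem 2.1 gives the following exact orders under (C1)–(C4). In the last column, $r$ is fixed and $0<\kappa<1/2$.

| Rules | Smallest signal $\rho$ | Largest $\log p$ for $\rho=n^{-\kappa}$ |
|---|---|---|
| Plug-in | $\dfrac{\log p}{n}+\sqrt{\dfrac{r\log p}{n\log(e+nr/\log p)}}$ | $n^{1-2\kappa}\log n$ |
| All | $\dfrac{\log p}{n}$ | $n^{1-\kappa}$ |

In this model, the range stated by CPZ can thus be extended within their approach by a factor $\log n$ and no more. For $\kappa>1/2$, a plug-in rule can be uniformly sure only by keeping a fixed fraction of all the features.

### 2.3 The limit of XIM-SIS

In this subsection the law and $p$ are fixed, and $M\to\infty$ with $M/n\to0$. This covers the choice $M\asymp\sqrt n$ of CPZ. Put
$$\omega_k^*=\max\{\xi(X_k,Y),\xi(Y,X_k)\},\qquad 
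\Phi(x)=\begin{cases}(x^2/2)^{1/3},&x\le4/27,\\ x+2/27,&x>4/27.\end{cases}$$

**Theorem 2.3 (Distortion by censoring).** *If $G(T)\ge\eta$ almost surely, then $\hat\omega_k\to\omega_k^*$ in probability, and*
$$\frac{\eta^4}{6}\,\omega_k^2\ \le\ \omega_k^*\ \le\ \eta^3\omega_k+(1-\eta^3)\Phi(\omega_k).\tag{2.2}$$
*For every $\eta\in(0,1)$, the upper bound is attained at each value $\omega_k\in(0,4/27]$, and the exponent 2 in the lower bound cannot be reduced.*

Independent censoring can therefore increase Chatterjee's correlation by an unbounded factor. Both distortions can occur in the same model.

**Theorem 2.4 (Ranking and false discoveries).**

1. *Assume (C1) and (C2), and take $\gamma=\eta^4\rho^2/12$. With probability tending to one, XIM-SIS keeps all active features and none with $\omega_k\le\eta^6\rho^3/120$. On that event,*
$$|\hat{\mathcal A}|\le120\,\eta^{-6}\rho^{-3}\sum_k\omega_k .$$
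2. *For every $r\in(0,1-\eta]$ there is a constant $c_r$ with the following property. For all sufficiently small $\rho$ and all $p\ge3$, some law satisfying (C1) has $\mathcal A=\{1,2\}$, $\omega_1=\omega_2=\rho$ and $\omega_k=c_r\rho^3$ for $k\ge3$, and XIM-SIS ranks the two active features last with probability tending to one.*

In part 2, any threshold that keeps an active feature keeps all the inactive ones. When $p\ge\rho^{-2}$, their number has order $\rho^{-3}\sum_k\omega_k$. The cube in part 1 is therefore optimal for both ranking and model size.

## 3. Examples

The following examples can be evaluated analytically. For an integer $J\ge1$, let $b_J$ alternate between $-1$ and $1$ on $2J$ equal subintervals of $(0,1)$. Its primitive has mean square $1/(12J^2)$.

**Example 1 (Rare early events).** Let $C\sim\mathrm{Unif}(0,1)$ and $\alpha=2\rho\le1/2$. Set
$$S(t)=(1-t)^{1/\lambda}\quad(0\le t\le r/2),\qquad \lambda=\frac{\log(1-r/2)}{\log(1-\alpha)}\ge\frac r{8\rho}.$$
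Then $P(T\le r/2)=\alpha$. Spread the remaining mass of $T$ uniformly on $(r/2,r)$.

Let $\beta(t)=-1$ for $t\le r/2$, and $\beta(t)=\alpha/(1-\alpha)$ otherwise. Given $T=t$, let $X_k$ have density $1+\beta(t)b_1(x)$. All other features are independent uniforms.

Since $E\beta(T)=0$, the feature $X_k$ is uniform too. Since $T\le r$, condition (C1) holds. The functions in (C4) are monotone, and
$$\omega_k\ge\xi(T,X_k)=\tfrac12E\beta(T)^2=\frac{\alpha}{2(1-\alpha)}\ge\rho .$$
These are the laws used for Theorem 2.1.

For the next two examples, let $h=1$ on $(0,\alpha]$, $h=-1$ on $(\alpha,2\alpha]$, and $h=0$ elsewhere. Its primitive is $H(t)=(\alpha-|t-\alpha|)_+$. If $(X,T)$ has density $1+\epsilon\, b_J(x)h(t)$ on the unit square, then
$$\operatorname{Var}\{S(t\mid X)\}=\epsilon^2H(t)^2,\qquad \xi(X,T)=4\epsilon^2\alpha^3,\qquad \xi(T,X)=\epsilon^2\alpha/J^2.\tag{3.1}$$

We also need an identity valid for every law. Put $\phi(t)=\operatorname{Var}\{S(t\mid X)\}$. Since $P(Y>t\mid X)=G(t)S(t\mid X)$,
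$$\xi(X,Y)=6\int G^2\phi\,d(-SG)=6\int G^3\phi\,dF_T+2\int S\phi\,d(-G^3)=E\,\Xi(C^*).\tag{3.2}$$
Here $C^*$ is the minimum of three independent copies of $C$, and
$$\Xi(c)=6\int_{t\le c}\phi\,dF_T+2S(c)\phi(c).$$

**Example 2 (Maximal inflation).** Let $\alpha\le1/3$ and $J\ge1/\alpha$, and let $(X,T_0)$ have density $1+b_J(x)h(t)$. Put $T=T_0+1(T_0>\alpha)$. Let $C$ be uniform on $(\alpha,\alpha+1)$ with probability $1-\eta$, and uniform on $(2,3)$ otherwise.

By (3.1), $\omega=4\alpha^3$. For $c\in(\alpha,\alpha+1)$,
$$\Xi(c)=2\alpha^3+2(1-\alpha)\alpha^2=2\alpha^2=\Phi(\omega).$$
For $c>2$ we have $\Xi(c)=\omega$. By (3.2), the upper bound in (2.2) is an equality.

**Example 3 (Reversed ranking).** Let $\alpha\le1/4$, $J\ge1/\alpha$ and $\epsilon^2=r^3(1-r)^2/400$. Let $X_1,X_2$ be independent uniforms, and put $B_j=b_1(X_j)$. Given $(X_1,X_2)$, let $X_3,\dots,X_p,T$ be independent, with densities on $(0,1)$
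$$1+\tfrac12B_1B_2\,b_J(x)\ \text{ for each }X_k,\qquad 1+h(t)\big(\epsilon B_1+\epsilon B_2+\tfrac12B_1B_2\big)\ \text{ for }T.$$
Let $C$ be uniform on $(0,2\alpha)$ with probability $r$, and uniform on $(1,2)$ otherwise. Then (C1) holds and $\mathcal A=\{1,2\}$.

Formula (3.1) applies to the active features with parameters $(\epsilon,1)$, and to the others with $(1/4,J)$. Thus
$$\omega_1=\omega_2=\epsilon^2\alpha=:\rho,\qquad \omega_k=\frac{\alpha^3}4=\frac{\rho^3}{4\epsilon^6}\quad(k\ge3).$$
On $(0,2\alpha)$ we have $S\ge1/2$ and $G\ge1-r$, so (3.2) gives
$$\xi(X_3,Y)\ge\frac{r(1-r)^2\alpha^2}{16},\qquad \xi(X_1,Y)=16\epsilon^2\,\xi(X_3,Y)<\xi(X_3,Y).$$
For $t<2\alpha$,
$$|E(B_1\mid Y=t)|=\epsilon\,\frac{|G(t)h(t)-H(t)r/(2\alpha)|}{G(t)+S(t)r/(2\alpha)}\le\frac{6\epsilon\alpha}{r},$$
and this conditional mean vanishes for $t>2\alpha$. Hence
$$\xi(Y,X_1)=\tfrac12E\{E(B_1\mid Y)^2\}\le18\epsilon^2\alpha^2/r^2<\xi(X_3,Y).$$
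It follows that $\omega_1^*=\omega_2^*<\omega_k^*$ for all $k\ge3$.

For small $\alpha$, this fixed law contradicts the sure screening and ranking theorems of CPZ. With $p\ge\rho^{-2}$ and $\gamma=\omega_3^*/2$, it also contradicts their bound $|\hat{\mathcal A}|\le2\gamma^{-1}\sum_k\omega_k$, whose right side is $O(p\rho)$. The cause is the second lemma of their appendix, which identifies the tie-broken Kaplan–Meier ranks with the ranks of the unobserved $S(T_i)$.

## 4. Conclusion and Discussion

The Kaplan–Meier substitution hides which member of a tie had the event. Under (C1)–(C4), this costs only a constant for signals measured by $\xi(X_k,T)$. For the symmetrized signal it changes the required sample size from $\log p/\rho$ to $\log p/\psi_r(\rho)$. No choice of correlation coefficient repairs the loss, but keeping the indicators $\Delta_i$ does.

These are worst-case statements, and the constants in Theorems 2.1 and 2.2 are not optimized. Theorems 2.3 and 2.4 concern fixed laws. We have not determined the boundary of XIM-SIS itself when the law varies with $n$.

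## Appendix A. Proof of Main Theorems

Let $t_1<t_2<\cdots$ be the observed event times. Block $b\ge1$ consists of the event at $t_b$ and the subjects censored between $t_b$ and the next event, if there is one. Block 0 consists of those censored before the first event. The blocks are exactly the ties of $Z$. Let $n_b$ be the size of block $b$.

In Lemmas A.1–A.3 and the proof of Theorem 2.2, we assume (C1) and $p\ge n\ge3$, and write $\ell=\log p$. The letter $K$ denotes constants depending only on $\eta$ and $L$. "With high probability" means with probability at least $1-Kp^{-2}$.

For a sum $\Sigma$ of independent $[0,1]$-valued variables, Chernoff's bound shows that each of
$$\Sigma\ge E\Sigma/2-x,\qquad \Sigma\le2E\Sigma+x\tag{A.1}$$
fails with probability at most $e^{-x}$. By the integral in (2.1), $\psi_r$ is increasing, convex and 1-Lipschitz. It also satisfies $a^2/(a+r)\le\psi_r(a)\le a$, and $\psi_r(ca)\ge c^2\psi_r(a)$ for $c\le1$.

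**Lemma A.1.** *If $X_k$ is independent of $T$, each of the four statistics $Q$ used in Section 2.2 exceeds $9\sqrt\ell$ with probability at most $4p^{-5}$.*

**Proof.** In $Q(a,b;w)$, the vector $b$ is exchangeable and independent of $(a,w)$. Condition on $(a,w)$ and order the subjects by $a$. Up to sign, each sequence $\varphi(a_i)$ vanishes on one side of some starting index, and is nonnegative and nonincreasing as one moves from that index to the other side.

Fix one of the $2n$ choices of starting index and direction. Drop zero weights and relabel so that $\varphi_1\ge\varphi_2\ge\dots\ge0$. Let
$$V(z)=\sup_\varphi\frac{|\sum\varphi_iw_iz_i|}{(\sum\varphi_i^2w_i^2)^{1/2}}.$$

Suppose first that the $z_i$ are independent centred Bernoulli variables. The sums $W_j=\sum_{i\le j}w_i^2$ lie in $[n^{-2},n]$. Hence at most $3\log_2n+2$ of the groups $D_l=\{j:2^{l-1}<W_j\le2^l\}$ are nonempty. For each such group, let $u_l$ be the first value of $\varphi$ in $D_l$, and let $V_l$ be the largest absolute partial sum of $w_iz_i$ within $D_l$.

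Doob's inequality gives $EV_l^2\le2^l$, and summation by parts gives $|\sum\varphi_iw_iz_i|\le\sum u_lV_l$. If $\{i:\varphi_i^2>s\}=\{1,\dots,j\}$, then $\sum_{l:u_l^2>s}2^l\le4W_j$. Integration over $s$ yields $\sum u_l^22^l\le4\sum\varphi_i^2w_i^2$. By Cauchy–Schwarz,
$$EV\le2(3\log_2n+2)^{1/2}\le5\sqrt\ell .$$

A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Thus $P(V>9\sqrt\ell)\le p^{-8}$.

Now break ties in $b$ at random. The indicator vector of its $j$ smallest entries has the law of independent Bernoulli$(j/n)$ variables conditioned to sum to $j$. That event has probability at least $1/(n+1)$. A union bound over $j$, starting indices and directions gives $2n^2(n+1)p^{-8}\le4p^{-5}$. ∎

**Lemma A.2.** *Let $c_0=\eta^2/132$. With high probability, simultaneously for all intervals $I$,*
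$$\sum_{b:\,t_b\in I}\frac1{n_b}\ge c_0\,n\,\psi_r\{P(T\in I)\}-K\ell .$$

**Proof.** First let the sample size be Poisson with mean $n$, and fix $I$. The expected number of events in $I$ is $\Lambda\ge\eta nP(T\in I)$. The claim is trivial if $\Lambda<1$, so assume $\Lambda\ge1$.

For $j\ge0$, cut $I$ into subintervals in which the expected number of events is at most 1 and the expected number of censored subjects is at most $2^j$. By continuity, at most $\Lambda+nr2^{-j}+1$ subintervals are needed.

Call a subinterval good if it has at least two events and at most $2^{j+1}$ censored subjects. If its expected event count is $v$, independence and Markov's inequality show that it is good with probability at least $v^2/(4e)$. By Cauchy–Schwarz, the expected number of good subintervals is at least
$$\mu_j=\frac{\Lambda^2}{11(2\Lambda+nr2^{-j})}.$$

The first event of a good subinterval starts a block of size at most $3\cdot2^j$, and distinct subintervals are independent. By (A.1), outside an event of probability $2e^{-x}$,
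$$\#\{b:t_b\in I,\ n_b\le3\cdot2^j\}\ge\mu_j/2-x-j\quad\text{for all }j\ge0 .$$
We have $1/n_b\ge\frac16\sum_{j\ge0}2^{-j}1(n_b\le3\cdot2^j)$, and
$$11\cdot2^{-j}\mu_j\ge\int_{2^{-j-1}}^{2^{-j}}\frac{\Lambda^2}{\Lambda+nrs}\,ds .$$
Summing over $j$ gives
$$\sum_{t_b\in I}\frac1{n_b}\ge\frac{n\psi_r(\Lambda/n)}{132}-\frac{x+1}3\ge c_0n\psi_r\{P(T\in I)\}-\frac{x+1}3 .$$

Conditioning the sample size to equal $n$ multiplies failure probabilities by at most $e\sqrt n$. Take $x=5\ell$ and a union bound over the intervals $\{t:i/n<F_T(t)<i'/n\}$. Any interval of $T$-probability $a>2/n$ contains one of these with probability at least $a-2/n$. The Lipschitz property of $\psi_r$ completes the proof. ∎

**Lemma A.3.** *Fix $t$ and a function $\chi$ of $X_k$ with $|\chi|\le1$. Suppose $c=E\{\chi1(T>t)\}\ge0$, and put $\sigma^2=E\{\chi^21(T>t)\}$ and $\mathcal R_t=\{i:Z_i<\hat S(t)\}$. With high probability,*
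$$\sum_{i\in\mathcal R_t}\chi_i\ge\eta nc-K(\sigma\sqrt{n\ell}+\ell),\qquad|\mathcal R_t|\le2nS(t)+2\ell .$$

**Proof.** The second claim follows from (A.1), because $\mathcal R_t\subseteq\{i:T_i>t\}$. It implies the first if $S(t)\le2\ell/(\eta n)$, since $c\le S(t)$.

Otherwise choose $t'$ with $S(t)-S(t')=2\ell/(\eta n)$. With probability at least $1-p^{-2}$, an event is observed in $(t,t']$. Then $\mathcal R_t=\{i:Y_i\ge s\}$ for some $s\in(t,t']$. For each fixed $s\in[t,t']$,
$$E\{\chi1(Y\ge s)\}=G(s)E\{\chi1(T>s)\}\ge\eta c-\frac{2\ell}{\eta n},$$
and the variance is at most $\sigma^2$.

Divide $[t,t']$ into at most $n$ cells of $Y$-probability at most $1/n$. By Bernstein's inequality, with high probability the sums $\sum_i\chi_i1(Y_i\ge s)$ at all cell endpoints are within $K(\sigma\sqrt{n\ell}+\ell)$ of their means. By (A.1), with high probability every cell contains at most $K\ell$ observations. The lower bound therefore holds uniformly in $s$. ∎

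**Lemma A.4.** *For any $(X,T)$ with continuous margins and any $c$, we have $\Xi(c)\le\Phi\{\xi(X,T)\}$.*

The proof uses a cubic lower bound for $\xi$. A related cubic bound, in terms of Blomqvist's $\beta$, appears in arXiv:2612.44733.

**Proof.** Write $\xi=\xi(X,T)$. Let $X'$ be an independent copy of $X$, and put $u=S(\cdot\mid X)$ and $v=S(\cdot\mid X')$. Set $W=u(c)$, $W'=v(c)$, $D=|W-W'|$ and $a=S(c)=EW$.

*Step 1.* Since $T$ is continuous, $u$ and $v$ almost surely have no common jump. Filling each jump with a segment turns $(u,v)$ into a continuous monotone path from $(1,1)$ to $(0,0)$. With $\sigma=(u+v)/2$ and $\delta=u-v$,
$$3(u^2dv+v^2du)=d\big(2\sigma^3-\tfrac32\sigma\delta^2\big)+3\delta^2d\sigma .$$
At time $c$, the expression $2\sigma^3-\frac32\sigma\delta^2$ has expectation $2a^3-E(W-a)^3$. Integrate over $t>c$, take expectations, and subtract $6\int_{t>c}S^2dF_T=2a^3$. This gives
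$$6\int_{t>c}\phi\,dF_T=3E\int_{t>c}\delta^2|d\sigma|-E(W-a)^3 .$$
In particular, $\xi=3E\int\delta^2|d\sigma|$ over the whole path.

Monotonicity gives $|d\delta|\le2|d\sigma|$. Hence $3\int\delta^2|d\sigma|\ge D^3/2$ on each side of $c$. It follows that $ED^3\le\xi$ and
$$\Xi(c)-\xi\le2a\operatorname{Var}W+E(W-a)^3-\tfrac12ED^3=E\{D^2\min(W,W')\}\le ED^2-ED^3 .$$

*Step 2.* We claim that $ED^3\ge4(\operatorname{Var}W)^{3/2}$. It suffices to treat a bounded $W$ with mean zero and variance one. Let $R$ be an independent uniform sign, and let $\nu$ be the law of $W$ minus that of $R$. Since $\nu$ annihilates affine functions, the classical cubic spline identity gives
$$\iint|x-y|^3\,d\nu(x)\,d\nu(y)=12\int\Big\{\int(x-s)_+\,d\nu(x)\Big\}^2ds\ge0 .$$
Thus $E|W-W'|^3\ge2E|W-R|^3-4$. For every real $x$, we have $E|x-R|^3\ge\{(1-x)^3+(1+x)^3\}/2=1+3x^2$. So $E|W-R|^3\ge4$, which proves the claim.

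*Step 3.* With $y=ED^3\le\xi$, the two steps give $\Xi(c)\le\xi+(y^2/2)^{1/3}-y$. The function $(y^2/2)^{1/3}-y$ increases up to $y=4/27$, where it attains its maximum $2/27$. ∎

### Proof of Theorem 2.1

Let $P_k$ be the law in Example 1 with active feature $k$. Let $P_0$ have the same $(T,C)$, with independent uniform features that are independent of it. Under $P_k$, given all $(Y_i,\Delta_i)$, the $X_{ki}$ are independent with densities $1+\theta_ib_1(x)$. Here $\theta_i=-1$ for an event before $r/2$, and $0\le\theta_i\le2\alpha$ for every other subject.

Reveal to the rule the sorted list of pairs $(Y_{(i)},\Delta_{(i)})$ and the block of each subject. This information determines $Z$, and it has the same law under $P_k$ and $P_0$. Given it, subjects are assigned to the positions in each block by independent uniform permutations.

The conditional likelihood ratio of block $b$ is $E_\pi\prod_i\{1+\theta_{\pi(i)}b_1(X_{ki})\}$. Its second moment under $P_0$ is
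$$E_{\pi,\pi'}\prod_i(1+\theta_{\pi(i)}\theta_{\pi'(i)}),$$
where $\pi,\pi'$ are independent. Every factor lies in $[0,1+4\alpha^2]$, unless both permutations assign an early event to the same subject. In a block with an early event, this has probability $1/n_b$ and gives one factor 2. The second moment is therefore at most $(1+4\alpha^2)^{n_b}(1+1/n_b)$ for such a block, and at most $(1+4\alpha^2)^{n_b}$ for any other.

Kullback–Leibler divergence is at most the logarithm of this second moment, and it adds over blocks. The divergence $\mathrm{KL}$ of the data available to the rule thus satisfies
$$\mathrm{KL}\le4n\alpha^2+E\sum_{b:\,t_b\le r/2}\frac1{n_b}.\tag{A.2}$$

On $[0,r/2]$ the two hazards are proportional, as in Koziol and Green (1976). Given that $\nu$ observations fall there, their indicators in time order are independent Bernoulli$(q)$, with $q=1/(1+\lambda)$. An event at position $\nu-j+1$ starts a block of size at least $\min(\Gamma,j)$, where $\Gamma$ is geometric on $\{1,2,\dots\}$ with parameter $q$. Since $E(1/\Gamma)=\log(1+\lambda)/\lambda$ and $qE\nu\le n\alpha$,
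$$E\sum_{t_b\le r/2}\frac1{n_b}\le n\alpha\frac{\log(1+\lambda)}\lambda+\sum_{j\ge1}\frac{q(1-q)^{j-1}}j\le16n\psi_r(\rho)+1 .$$
The last step uses $\lambda\ge r/(8\rho)$ and the fact that $\log(1+\lambda)/\lambda$ decreases. Also $4n\alpha^2=16n\rho^2\le20n\psi_r(\rho)$. By (A.2), $\mathrm{KL}\le36n\psi_r(\rho)+1$.

We finish with the usual Fano argument (Tsybakov, 2009). The events $E_k=\{k\in\hat{\mathcal A},|\hat{\mathcal A}|\le d\}$ satisfy $\sum_kP_0(E_k)\le d$, so $P_0(E_k)\le d/p$ for some $k$. Data processing applied to the indicator of $E_k$ gives
$$P_k(E_k)\log(p/d)\le\mathrm{KL}+\log2 .$$
This proves the first claim. For the full data, $\mathrm{KL}\le nE\theta_1^2\le n(\alpha+4\alpha^2)\le6n\rho$, which proves the second. ∎

### Proof of Theorem 2.2

Lemma A.1 handles the inactive features. By a union bound, it suffices to show that each active feature is kept with high probability. In all three statements $n\rho\ge K_0\ell$, and we take $K_0$ sufficiently large.

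**Step 1: the case $\xi(X_k,T)\ge\rho$.** For some $t$, the function $g(x)=P(T>t\mid X_k=x)-S(t)$ satisfies $Eg(X_k)^2\ge\rho/6$. By (C4), the line splits into at most $2L$ intervals on which $g$ is monotone and of constant sign. Restricting $g$ to one of them gives $\varphi\in\mathcal H$ with $a=E\varphi(X_k)^2\ge\rho/(12L)$.

Apply Lemma A.3 to $\chi=\varphi(X_k)-E\varphi(X_k)$, for which $c=a$ and $\sigma^2\le a$. The numerator of $Q(X_k,Z;1)$ at $\varphi$ and the threshold set $\mathcal R_t$ is
$$\sum_{i\in\mathcal R_t}\chi_i-\frac{|\mathcal R_t|}n\sum_i\chi_i\ge\eta na-K(\sqrt{na\ell}+\ell)$$
with high probability, by Bernstein's inequality for the second sum. By (A.1), the squared denominator is at most $2na+2\ell$. The ratio exceeds $9\sqrt\ell$, so both rules keep $k$. This also proves statement 3.

**Step 2: the case $\xi(T,X_k)\ge\rho$, with indicators.** In the same way, we can choose $x$, a sign and an interval $I$ such that
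$$\chi=\pm\{1(X_k\le x)-P(X_k\le x)\},\qquad m(t)=E(\chi\mid T=t)$$
have the following properties: $m$ is monotone and nonnegative on $I$, and
$$a=E\{m(T)^21(T\in I)\}\ge\rho/(12L).$$
Put $A(t)=E\{\chi1(T>t)\}$.

Given all $(Y_i,\Delta_i)$, the $\chi_i$ are independent. Their means are $\theta_i=m(Y_i)$ for events and $\theta_i=A(Y_i)/S(Y_i)$ for censored subjects. Let $f\neq0$ be a vector determined by these data. Apply Hoeffding's inequality conditionally to $\sum f_i\chi_i$ and unconditionally to $\bar\chi$. With high probability,
$$|\bar\chi|\le\sqrt{\ell/n},\qquad\frac{\sum_if_i(\chi_i-\bar\chi)}{\|f\|}\ge\frac{\langle f,\theta\rangle}{\|f\|}-2\sqrt\ell .\tag{A.3}$$

The vector $f_i=\Delta_im(Y_i)1(Y_i\in I)$ is admissible in $Q(Z,X_k;\Delta)$, because $Z$ strictly decreases along the events. It satisfies $\langle f,\theta\rangle=\|f\|^2\ge\eta na/2-2\ell$ with high probability. Now (A.3) proves statement 2.

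**Step 3: the same case, without indicators.** Put $\Psi=c_0\psi_r(a)$. The hypothesis of statement 1 gives $n\Psi\ge c_0K_0\ell/(12L)^2$. Let $t^*=\sup I$. Set $\mu=-A(t^*)/S(t^*)$ if $A(t^*)<0$, and $\mu=0$ otherwise. Then $0\le\mu\le1$. Put $D=\mu^2S(t^*)$.

*Suppose first that $D\ge\Psi/8$.* Then $nS(t^*)\ge nD\ge2\ell$. Apply Lemma A.3 to $-\chi$ at $t^*$, with $c=\{DS(t^*)\}^{1/2}$ and $\sigma^2\le S(t^*)$. Together with the bound on $\bar\chi$, this gives $|\mathcal R_{t^*}|\le3nS(t^*)$ and
$$-\sum_{i\in\mathcal R_{t^*}}(\chi_i-\bar\chi)\ge\sqrt{nS(t^*)}\,\big(\eta\sqrt{nD}-K\sqrt\ell\big).$$
Taking $\varphi$ to be a signed indicator of a half-line shows that $Q(Z,X_k;1)>9\sqrt\ell$.

*Suppose next that $D<\Psi/8$.* Use the blocks with $t_b\in I$, omitting the last one. Set $f_i=m(t_b)/n_b$ on these blocks and $f_i=0$ elsewhere. This vector is admissible in $Q(Z,X_k;1/N)$.

The sets $I_s=\{t\in I:m(t)^2>s\}$ are intervals, and $\int_0^1P(T\in I_s)\,ds=a$. Lemma A.2 and Jensen's inequality give
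$$\|f\|^2\ge\int_0^1\sum_{t_b\in I_s}\frac1{n_b}\,ds-1\ge n\Psi-K\ell .$$
The events contribute exactly $\|f\|^2$ to $\langle f,\theta\rangle$.

It remains to bound the negative contribution of the censored subjects. Those with $f_i\ne0$ have $Y_i\in I$. The function $A$ is continuous and nonincreasing on $I$. Hence $\theta_i\ge-\mu$, and $\theta_i\ge0$ unless $Y_i$ lies in the final segment $I^-=\{t\in I:A(t)<0\}$. At most one block starts before $I^-$ and enters it. The negative contribution is therefore at most
$$1+\sum_{i=1}^n\mu\, m(T_i)1(T_i\in I^-).$$
Since $\int_{I^-}m\,dF_T\le\mu S(t^*)$, the sum has mean at most $nD$. By (A.1), the negative contribution is at most $n\Psi/4+K\ell$ with high probability.

For large $K_0$, it follows that $\|f\|^2\ge3n\Psi/4$ and $\langle f,\theta\rangle\ge\|f\|^2/2$. By (A.3), $Q(Z,X_k;1/N)>9\sqrt\ell$. This proves statement 1. ∎

### Proof of Theorem 2.3

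We omit the index $k$.

**Step 1: convergence.** The statistic $\hat\omega$ is a function $\Omega$ of the list of $X$ values, taken in decreasing tie-broken order of $Z$. Applied to the list in increasing order of $Y$, the same function converges to $\omega^*$, by the theorem of Lin and Han.

Two stability bounds follow from the definition of $\xi_{n,M}$.

- Replacing one entry changes $\Omega$ by $O(1/n)$. In one direction it changes $O(M)$ neighbour pairs. In the other it changes one rank arbitrarily and the remaining ranks by at most one.
- Swapping adjacent entries changes $\Omega$ by $O\{1/(nM)\}$. In one direction it changes $O(1)$ neighbour pairs. In the other it changes two ranks by one.

Condition on all $(Y_i,\Delta_i)$ and on the tie-breaking. At most $n$ adjacent swaps return each event to the front of its block, at a total cost of $O(1/M)$. The resulting list differs from the $Y$-ordered list by a permutation of the censored subjects within each block.

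The entries are conditionally independent. For a censored subject $i$ in block $b$, the entry has the law of $X$ given $T>Y_i$. This is within total variation distance $\delta_i=1-S(Y_i)/S(t_b)$ of the law of $X$ given $T>t_b$, where $t_0=-\infty$. We can therefore couple the list, position by position, with a copy of the $Y$-ordered list, so that the conditional expected number of disagreements is at most $2\sum_{i:\Delta_i=0}\delta_i$.

Given that subject $i$ is censored at $c$, the gap $S(t_b)-S(c)$ exceeds $s$ with probability at most $(1-\eta s)^{n-1}$. The conditional mean of $\delta_i$ is thus at most $1/\{\eta nS(c)\}$. Given $C_i=c$, censoring has probability $S(c)$. Hence $E\sum_{i:\Delta_i=0}\delta_i\le1/\eta$. The two coupled values of $\Omega$ differ by $O(1/M)$ in expectation, which proves convergence.

**Step 2: the upper bound.** We have $P\{S(C)=0\}\ge\eta$, and therefore $P\{S(C^*)=0\}\ge\eta^3$. On the latter event, $\Xi(C^*)=\xi(X,T)$. Since $\Phi(x)\ge x$, identity (3.2) and Lemma A.4 give
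$$\xi(X,Y)\le\eta^3\xi(X,T)+(1-\eta^3)\Phi\{\xi(X,T)\}.$$
Also $P(X\le x\mid Y)=E\{P(X\le x\mid T)\mid Y\}$, so Jensen's inequality gives $\xi(Y,X)\le\xi(T,X)$. The upper bound follows because $\Phi$ is increasing.

**Step 3: the lower bound.** By (3.2), $\xi(X,Y)\ge\eta^3\xi(X,T)$.

For the other direction, fix $x$ and put $\chi=1(X\le x)-P(X\le x)$. Let $m(t)=E(\chi\mid T=t)$ and $A(t)=E\{\chi1(T>t)\}$. Set $a_x=Em(T)^2$ and $v_x=E\{E(\chi\mid Y)^2\}$.

For $|f|\le1$ we have $|E\chi f(Y)|\le\sqrt{v_x}$. The choice $f=1_{(t,\infty)}$ gives $G(t)|A(t)|\le\sqrt{v_x}$. Thus $|A|\le\sqrt{v_x}/\eta$, and $A$ vanishes where $S$ does. The choice $f=m$ then gives
$$\sqrt{v_x}\ge E\{G(T)m(T)^2\}+E\{m(C)A(C)\}\ge\eta a_x-(1-\eta)\sqrt{v_x}/\eta .$$
Hence $v_x\ge\eta^4a_x^2$. Integrating with respect to $F_X$ and applying Jensen's inequality yields $\xi(Y,X)\ge\eta^4\xi(T,X)^2/6$. The two directions together prove the lower bound.

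**Step 4: sharpness.** Example 2 attains the upper bound. Since $\Phi(x)\le2x^{2/3}$ on $[0,1]$, Example 3 has $\omega_1^*<\omega_3^*\le2\omega_3^{2/3}=O(\omega_1^2)$ as $\alpha\to0$. ∎

### Proof of Theorem 2.4

By (2.2), every active feature has $\omega_k^*\ge2\gamma$. If $\omega_k\le\eta^6\rho^3/120$, then $\omega_k^*\le2\omega_k^{2/3}<\gamma$, because $120^{2/3}>24$. Since $p$ is fixed, convergence of the $\hat\omega_k$ proves the selection claim. At most $120\eta^{-6}\rho^{-3}\sum_k\omega_k$ features have $\omega_k>\eta^6\rho^3/120$, which gives the size bound.

Part 2 follows from Example 3 and Theorem 2.3, with $c_r=1/(4\epsilon^6)$. ∎
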